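# The optimal decision-dependent Wasserstein radius for portfolio optimization with bounded returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust Markowitz model of Fonseca and Junca, each portfolio $x$ has its own ambiguity set: a 2-Wasserstein ball of radius $\varepsilon\|x\|_2$ around the empirical distribution of its return. We ask how this radius should depend on $x$. For $N$ independent, identically distributed observations of $m$ returns in $[-1,1]$, we give an explicit radius of order $r^*(x)$, a function of the sorted weights. With probability $1-\beta$, the resulting balls bound the true risk of all portfolios, for all criteria that are monotone in the convex order. When $\log m\le\sqrt N$ and $e^{-N}\le\beta\le1/8$, this function is optimal up to a universal constant. Namely, any simultaneous error bound for the target semideviations, obtained by any method, is of order at least $r^*(x)$ on at least half of the rearrangements of each portfolio $x$. The optimal radius is not convex. In the same range, for fixed $\beta$ and $m\ge\lceil\log N\rceil^2$, every radius given by a norm loses a factor of order $\sqrt{\log N}$ at some portfolio. The Euclidean radius loses $\sqrt{m\log N/\log m}$.

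**Keywords:** Distributionally robust optimization, decision-dependent ambiguity, Wasserstein, convex order, portfolio selection

## 1 Introduction

We study the size of the ambiguity set in data-driven portfolio selection. Let $\xi\in\mathbb R^m$ be a vector of returns with distribution $\mathbb P$, and let $\Delta_m$ be the simplex of long-only portfolios. Write $R(x):=\mathbb E_{\mathbb P}[\langle x,\xi\rangle]$ and $V(x):=\mathrm{Var}_{\mathbb P}[\langle x,\xi\rangle]$. The Markowitz problem is

$$J:=\min\{V(x)\ :\ x\in\Delta_m,\ R(x)\ge\mu\}.\tag{1}$$

The investor only has a sample $\widehat\xi_1,\dots,\widehat\xi_N$ from $\mathbb P$. Distributionally Robust Optimization (DRO) responds by taking the worst case over the distributions that are close to the sample.

**Definition 1** (Wasserstein ball)**.** *For distributions on $\mathbb R$ with finite second moment, $W_2(\mathbb Q,\mathbb Q')$ is the infimum of $(\mathbb E|\zeta-\zeta'|^2)^{1/2}$ over all couplings $\zeta\sim\mathbb Q$, $\zeta'\sim\mathbb Q'$. The closed ball with center $\mathbb Q$ and radius $r$ is denoted by $\mathcal B_r(\mathbb Q)$.*

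Let $\mathbb P^x$ and $\widehat{\mathbb P}^x_N$ be the true and the empirical distribution of $\langle x,\xi\rangle$. Fonseca and Junca [9] proposed the model

$$\widehat J_N:=\begin{cases}\min\limits_{x\in\Delta_m}&\sup\limits_{\mathbb Q\in\mathcal B_{r(x)}(\widehat{\mathbb P}^x_N)}\mathrm{Var}_{\mathbb Q}[\zeta]\\ \text{subject to}&\inf\limits_{\mathbb Q\in\mathcal B_{r(x)}(\widehat{\mathbb P}^x_N)}\mathbb E_{\mathbb Q}[\zeta]\ge\mu,\end{cases}\tag{2}$$

with $r(x)=\varepsilon\|x\|_2$, and they extended the idea to other objectives in [10]. In their simulations, a suitable $\varepsilon$ makes the solution feasible for (1) and gives $\widehat J_N\ge J$, but they prove no guarantee of this kind.

The distinctive feature of (2) is that the ambiguity set depends on the decision. With their radius, however, this freedom is not used. Wu, Li and Mao [21, Proposition 1] show that a standard Wasserstein ball of distributions on $\mathbb R^m$, for any norm, projects exactly onto a one-dimensional ball whose radius is $\varepsilon$ times the dual norm of $x$. This raises two questions. What is the smallest function $r(x)$ that gives an out-of-sample guarantee? Can it be better than every norm?

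Earlier work on calibration mainly concerns the scalar $\varepsilon$. Esfahani and Kuhn [8] make the ball contain $\mathbb P$, at a rate of order $N^{-1/m}$ for large $m$. It is enough to contain each projection $\mathbb P^x$ [17, 21], but for $W_2$ this needs order $N^{-1/4}$ even for two-point distributions [3]. Radii close to $N^{-1/2}$ are obtained asymptotically in [2], for expected losses under a transportation inequality in [11], and with a factor depending on the criterion in [21]. Related norm-based generalization bounds are known for smooth losses [20] and for Gaussian data [22]. General radius functions appear in [5]. We know of no previous result that identifies the best such function.

Our goal is to answer both questions for independent, identically distributed returns in $[-1,1]^m$. Theorem 2.1 gives an explicit radius $Cr^*(x)$. The corresponding ball need not contain $\mathbb P^x$, but it contains a mean-preserving spread of $\mathbb P^x$, which is all that a risk-averse investor needs. Theorem 2.2 gives a matching lower bound for every weight profile and against every method, when $\log m\le\sqrt N$ and the failure probability $\beta$ lies in $[e^{-N},1/8]$. The lower bound already holds for target semideviations. In this range, the decision-dependent construction with the right radius is therefore optimal up to a constant, and no norm has this property.

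Several tools come from earlier work. Wasserstein projections in the convex order were developed in [1], and the associated weak transport costs in [12]. Multiscale approximation of $\ell_1$-bounded vectors is used in [14]. Burstein, Iosevich and Krause [6] control the cost of such approximations by an entropic descent, in the quadratic setting of restricted isometries. Our Lemma A.3 uses a descent of that kind, with a potential built as in Pisier's renorming theorem [18]; see also [19]. The sorted $\ell_1$ norm comes from [4] and was applied to portfolios in [15]. Isolating unobserved states by averages of random functions is the idea behind the boosting lower bounds of [13].

The paper is organized as follows. Section 2 states the guarantee and its optimality. Section 3 compares the optimal radius with norm-based radii, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Robust portfolio model with the optimal decision-dependent radius

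Throughout, $m\ge2$, $N\ge3$, $0<\beta\le1/2$, and the sample is drawn independently from a distribution $\mathbb P$ on $[-1,1]^m$. The dependence among the assets is arbitrary. The letters $C$ and $c$ denote positive universal constants, which may change from line to line, and $\asymp$ denotes equality up to such constants. Put

$$L:=\lceil\log N\rceil,\qquad\lambda_i:=\sqrt{\log(em/i)}\quad(1\le i\le m).$$

For $x\in\mathbb R^m$, let $\bar x$ be its median, defined as its $\lceil m/2\rceil$-th largest coordinate. Let $v_1\ge\dots\ge v_m$ be the numbers $|x_i-\bar x|$ in decreasing order. With all indices at most $m$, we define

$$\Psi(x):=\Big(\sum_{i\le L}i^2\lambda_i^2v_i^2\Big)^{1/2}+\sqrt L\sum_{i>L}\lambda_iv_i,\qquad r^*(x):=\frac{\Psi(x)+\|x\|_1\sqrt{\log(1/\beta)}}{\sqrt N}.\tag{3}$$

**Definition 2** (Convex order)**.** *We write $\mathbb Q\preceq\mathbb Q'$ if $\mathbb E_{\mathbb Q}[\phi]\le\mathbb E_{\mathbb Q'}[\phi]$ for every convex $\phi:\mathbb R\to\mathbb R$. A functional $\rho$ is called risk-averse if $\mathbb Q\preceq\mathbb Q'$ implies $\rho(\mathbb Q)\le\rho(\mathbb Q')$.*

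Examples are the mean and its negative, the standard deviation, the CVaR, every expected convex loss, and the *target semideviations*

$$S_a(\mathbb Q):=\big(\mathbb E_{\mathbb Q}[(a-\zeta)_+^2]\big)^{1/2},\qquad a\in\mathbb R.$$

**Theorem 2.1** (Guarantee)**.** *There is a universal constant $C_0$ such that $r:=C_0r^*$ has the following property. For every $\mathbb P$ on $[-1,1]^m$, with probability at least $1-\beta$ and simultaneously for all $x\in\mathbb R^m$,*

1. *the ball $\mathcal B_{r(x)}(\widehat{\mathbb P}^x_N)$ contains a distribution $\mathbb Q\succeq\mathbb P^x$;*
2. *the ball $\mathcal B_{r(x)}(\mathbb P^x)$ contains a distribution $\mathbb Q'\succeq\widehat{\mathbb P}^x_N$.*

The first statement makes the worst case a valid bound, and the second limits its conservatism. Both the portfolio and the criterion may be chosen after seeing the data.

**Corollary 2.1.1.** *On the event of Theorem 2.1, every $x$ and every risk-averse $\rho$ satisfy*

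$$\rho(\mathbb P^x)\le\sup_{\mathbb Q\in\mathcal B_{r(x)}(\widehat{\mathbb P}^x_N)}\rho(\mathbb Q).$$

*If $\rho$ is also 1-Lipschitz for $W_2$, then $|\rho(\widehat{\mathbb P}^x_N)-\rho(\mathbb P^x)|\le r(x)$, and the supremum is at most $\rho(\mathbb P^x)+2r(x)$.*

The mean, the standard deviation and all the $S_a$ are 1-Lipschitz. For the Markowitz model we obtain the following.

**Corollary 2.1.2.** *Use $r=C_0r^*$ in (2). On the event of Theorem 2.1, every optimal solution $\widehat x_N$ satisfies $R(\widehat x_N)\ge\mu$ and*

$$J\le V(\widehat x_N)\le\widehat J_N\le\inf\Big\{\big(\sqrt{V(x)}+2r(x)\big)^2\ :\ x\in\Delta_m,\ R(x)\ge\mu+2r(x)\Big\}.$$

*On this event, (2) is feasible whenever the last set is not empty.*

### 2.1 Optimality of the radius

One portfolio fixed in advance can be given a radius of order $\|x\|_1\sqrt{\log(1/\beta)/N}$, by treating it as a single asset. A lower bound must therefore allow exceptional portfolios. We state it over the rearrangements $x_\pi$ of $x$, where $\pi$ is a permutation of the assets.

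**Theorem 2.2** (Optimality)**.** *Assume that $\log m\le\sqrt N$ and $e^{-N}\le\beta\le1/8$. Let $\mathbb X\subset\mathbb R^m$ be invariant under permutations, for example $\mathbb X=\Delta_m$. Let $r:\mathbb X\to[0,\infty)$ be a non-random function that satisfies either of the following conditions.*

*(a) For every $\mathbb P$ on $[-1,1]^m$, with probability at least $1-\beta$,*

$$S_a(\mathbb P^x)\le S_a(\widehat{\mathbb P}^x_N)+r(x)\qquad\forall x\in\mathbb X,\ a\in\mathbb R.$$

*(b) There are functions $\widehat S(x,a)$ of the sample such that, for every $\mathbb P$ on $[-1,1]^m$, with probability at least $1-\beta$,*

$$|\widehat S(x,a)-S_a(\mathbb P^x)|\le r(x)\qquad\forall x\in\mathbb X,\ a\in\mathbb R.$$

*Then, for every $x\in\mathbb X$, we have $r(x_\pi)\ge c\,r^*(x)$ for at least half of the permutations $\pi$. In particular, if $r$ does not depend on the labels of the assets, then $r\ge c\,r^*$ on all of $\mathbb X$.*

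Condition (a) holds whenever the balls $\mathcal B_{r(x)}(\widehat{\mathbb P}^x_N)$ give valid bounds for all target semideviations. Condition (b) covers every method whose bounds are valid and exceed the truth by at most $r(x)$, including methods with other centers, other distances or data-dependent radii. By Corollary 2.1.1, $C_0r^*$ satisfies both conditions.

To compare $r^*$ with norms, let $u_1^*\ge\dots\ge u_m^*$ be the sorted absolute values of the coordinates of $u$. The sorted $\ell_1$ norm is $\|u\|_\lambda:=\sum_i\lambda_iu_i^*$. Let $e_1,\dots,e_m$ be the single-asset portfolios.

**Corollary 2.2.1** (The price of convexity)**.** *Assume the hypotheses of Theorem 2.2 with $\mathbb X=\Delta_m$, and let $m\ge L^2$.*

1. *If $r$ is convex, then*
$$\frac1m\sum_{i=1}^mr(e_i)\ge c\sqrt{\frac{\log N\,\log m}{N}},\qquad\text{whereas}\qquad r^*(e_i)\le C\sqrt{\frac{\log(m/\beta)}{N}}.$$
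2. *If $r(x)=\varepsilon\|x\|_2$, then $\varepsilon\ge c\sqrt{m\log N/N}$.*
3. *The norm $r_\lambda(x):=\big(\sqrt L\|x\|_\lambda+\|x\|_1\sqrt{\log(1/\beta)}\big)/\sqrt N$ satisfies $c\,r^*\le r_\lambda\le C\sqrt L\,r^*$.*

A standard 2-Wasserstein ball on $\mathbb R^m$ with a non-random radius corresponds to a norm $r$. For fixed $\beta$, parts 1 and 3 show that the best such ball loses a factor of order exactly $\sqrt{\log N}$, at its worst portfolio, against the decision-dependent construction.

## 3 Examples and comparisons

Let $x$ put equal weights on $k\le m/2$ assets. Then $v_i=1/k$ for $i\le k$ and $v_i=0$ otherwise, so (3) gives

$$\Psi(x)\asymp\sqrt{\min(k,L)\,\log(em/k)}.\tag{4}$$

For equal weights on all $m$ assets, $\Psi(x)=0$. Table 1 compares three radii. The Euclidean column uses the smallest valid order of $\varepsilon$, which follows from Corollary 2.2.1 and the inequality $\|x\|_\lambda\le\sqrt{2m}\|x\|_2$.

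| Number of assets held | Optimal $r^*$ | Sorted norm $r_\lambda$ | Euclidean |
|---|---|---|---|
| $k=1$ | $\sqrt{\log m}$ | $\sqrt{L\log m}$ | $\sqrt{Lm}$ |
| $k\le L$ | $\sqrt{k\log m}$ | $\sqrt{L\log m}$ | $\sqrt{Lm/k}$ |
| $L\le k\le m/2$ | $\sqrt{L\log(em/k)}$ | $\sqrt{L\log(em/k)}$ | $\sqrt{Lm/k}$ |
| $k=m$ | $1$ | $\sqrt L$ | $\sqrt L$ |

Table 1: Order of $\sqrt N$ times the radius, for fixed $\beta$, under the assumptions of Corollary 2.2.1.

Under a symmetric norm, spreading the capital over more assets never increases the radius. The optimal radius first increases, reaches its largest order at about $\log N$ assets, and then decreases. The lower bound explains why. A portfolio of a few selected assets can lose money in rare states that are missing from the sample, while its components offset one another in almost all other states.

## 4 Conclusions and future works

For bounded, independent and identically distributed returns, we have found a decision-dependent radius that certifies all portfolios under all risk-averse criteria. In the range of Theorem 2.2 it is optimal, up to a universal constant, for every weight profile and among all methods.

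Some questions remain. The constant $C_0$ is not optimized, so in practice (3) gives the shape of the radius, and its scale could be calibrated as in [9]. The lower bound uses semideviations, and a smaller radius may suffice if only the mean and the variance matter. Problem (2) is convex with a multiple of $r_\lambda$, but we do not know its computational complexity with $r^*$. We also do not know the optimal radius for unbounded or serially dependent returns.

## A Proof of Theorem 2.1

Section A.1 reduces the theorem to an inequality for convex functions. Section A.2 approximates each portfolio at all scales, at a total cost governed by $\Psi(x)^2$. Section A.3 proves the inequality, and Section A.4 concludes.

We write $|\cdot|$ for the Euclidean norm. We will use that $\lambda_i\ge1$ is decreasing, that $i\lambda_i^2$ is increasing, and that $i!\ge(i/e)^i$ gives

$$\sum_{l\le i}\lambda_l^2\le2i\lambda_i^2,\qquad\sum_{l\le i}\lambda_l\le\sqrt2\,i\lambda_i.\tag{5}$$

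Also, $m|\bar x|\le2\|x\|_1$ by the definition of the median.

### A.1 Projection in the convex order

For $a\in\mathbb R^N$, let $\nu_a$ be the empirical distribution of its coordinates.

**Lemma A.1.** *Let $a,b\in\mathbb R^N$ be nondecreasing, and let $h$ be the Euclidean projection of $a-b$ onto the cone of nondecreasing vectors. Then $\nu_a\preceq\nu_{b+h}$ and $NW_2^2(\nu_{b+h},\nu_b)\le|h|^2$. Moreover, if $\Gamma\ge0$ satisfies*

$$\sum_i\big(\phi(a_i)-\phi(b_i)\big)\le\Gamma\Big(\sum_i\big(\phi'(a_i)^2+\phi'(b_i)^2\big)\Big)^{1/2}\tag{6}$$

*for every convex $\phi\in C^1(\mathbb R)$, then $|h|^2\le8\Gamma^2$.*

*Proof.* The bound on $W_2$ is immediate. The vector $a-b-h$ has nonpositive inner product with every nondecreasing vector. Hence, for convex $\psi$ with right derivative $\psi'$,

$$\sum_i\big(\psi(a_i)-\psi(b_i+h_i)\big)\le\sum_i\psi'(a_i)(a_i-b_i-h_i)\le0.$$

Let $B=\{k,\dots,l\}$ be a maximal block on which $h$ takes a constant value $h_B$. We stay in the cone if we slightly shift the whole block, lower its first entry, or raise its last entry. Optimality therefore gives

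$$\sum_{i\in B}(a_i-b_i-h_B)=0,\qquad a_k\ge b_k+h_B,\qquad a_l\le b_l+h_B.$$

So $a_i$ and $b_i+h_i$ lie in $I_B:=[b_k+h_B,\,b_l+h_B]$ for all $i\in B$. The gap between consecutive intervals $I_B$ and $I_{B'}$ is at least $h_{B'}-h_B>0$. Thus there is a convex $\phi$ whose derivative is 1-Lipschitz and equals $h_B$ on each $I_B$.

Since $\phi$ is affine on each $I_B$, we have $\sum_i\phi(a_i)=\sum_i\phi(b_i+h_i)$. Also $\phi'(a_i)=\phi'(b_i+h_i)=h_i$. As $\phi'$ is nondecreasing and 1-Lipschitz, it follows that $|\phi'(b_i)|\le|h_i|$ and $\phi(b_i+h_i)-\phi(b_i)\ge h_i^2/2$. Then (6) gives $|h|^2/2\le\sqrt2\,\Gamma|h|$. □

### A.2 Short descriptions of portfolios

Let $\|\cdot\|_\circ$ be the dual norm of $\|\cdot\|_\lambda$. By the rearrangement inequality, $\|\theta\|_\circ\le\max_i\theta_i^*/\lambda_i$.

A *dyadic martingale* is a finite sum $M=\sum_k\epsilon_k\omega_k$, where the $\epsilon_k$ are independent uniform signs and $\omega_k\in\mathbb R^m$ is a function of $\epsilon_1,\dots,\epsilon_{k-1}$. Put $V_M:=\sum_k\|\omega_k\|_\infty^2$.

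**Lemma A.2.** *Every dyadic martingale satisfies $\mathbb E\|M\|_\circ\le2\,\mathbb EV_M+4$. If the $\omega_k$ are non-random, then $\mathbb E\|M\|_\circ\le6\sqrt{V_M}$.*

*Proof.* We use the method of mixtures [7]. For every real $g$, we have $\mathbb E\exp(gM_i-g^2V_M/2)\le1$. Integrating $g$ against the standard normal law shows that

$$Y:=\frac1m\sum_{i=1}^m(1+V_M)^{-1/2}\exp\Big(\frac{M_i^2}{2(1+V_M)}\Big)$$

satisfies $\mathbb EY\le1$. Keeping only the $i$ largest terms of this sum, we get

$$(M_i^*)^2\le2(1+V_M)\Big(\log\frac mi+\log Y+\frac12\log(1+V_M)\Big)\le2\lambda_i^2(1+Y+V_M)^2.$$

Hence $\|M\|_\circ\le\sqrt2(1+Y+V_M)$, which proves the first claim. The second follows by scaling to $V_M=1$. □

Until Section A.4, fix $z_1,\dots,z_{2N}\in[-1,1]^m$ and write

$$|u|_z:=\max_i|\langle u,z_i\rangle|\le\|u\|_1\le\|u\|_\lambda,\qquad\delta_j:=4^{-j},\qquad\eta_j:=\delta_j/4.$$

A *code* is a countable set $\mathcal Y\subset\mathbb R^m$ with a length function $\ell$ such that $\sum_{y\in\mathcal Y}e^{-\ell(y)}\le1$. A vector with several descriptions receives the shortest length. The Minkowski sum of codes is a code if lengths are added.

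**Lemma A.3.** *There are codes $(\mathcal Y_j,\ell_j)$, $1\le j\le L$, depending only on the $z_i$, such that every $u\in\mathbb R^m$ has approximations $y_j\in\mathcal Y_j$ with*

$$|u-y_j|_z\le\eta_j,\qquad\|y_j\|_\lambda\le2\|u\|_\lambda,\qquad\sum_j\eta_j^2\ell_j(y_j)\le C\big(1+L\|u\|_\lambda^2\big).$$

*Proof.* Define $U(\theta):=\sup_M\mathbb E[\|\theta+M\|_\circ-2V_M]$, where $M$ runs over dyadic martingales. This function is convex and 1-Lipschitz for $\|\cdot\|_\circ$. It satisfies $U(\theta)\ge\|\theta\|_\circ$, and $U(0)\le4$ by Lemma A.2. Considering martingales whose first increment is $\pm\omega$ gives

$$\tfrac12U(\theta+\omega)+\tfrac12U(\theta-\omega)\le U(\theta)+2\|\omega\|_\infty^2.$$

Fix a subgradient $p(\theta)$ of $U$ at each $\theta$. Then $\|p(\theta)\|_\lambda\le1$. Since $U(\theta-\omega)\ge U(\theta)-\langle p(\theta),\omega\rangle$, we obtain

$$U(\theta+\omega)\le U(\theta)+\langle p(\theta),\omega\rangle+4\|\omega\|_\infty^2.\tag{7}$$

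If $u=0$, take all $y_j=0$. Otherwise, let $\varrho$ be an integer power of two with $\|u\|_\lambda\le\varrho<2\|u\|_\lambda$. Put $y_j:=0$ when $\eta_j\ge\varrho$.

We process the remaining $j$ in increasing order, starting from $\theta=0$ and carrying $\theta$ from one scale to the next. Let $\gamma_j:=\eta_j/\varrho$. While some $z\in\{\pm z_1,\dots,\pm z_{2N}\}$ satisfies $\langle u/\varrho-p(\theta),z\rangle>\gamma_j$, replace $\theta$ by $\theta+\gamma_jz/8$. When no such $z$ remains, put $y_j:=\varrho\,p(\theta)$.

The potential $U(\theta)-\langle u/\varrho,\theta\rangle$ is nonnegative and initially at most 4. By (7), each update at scale $j$ lowers it by at least $\gamma_j^2/16$. So the procedure stops, the first two claims hold, and the numbers $K_j$ of updates satisfy

$$\sum_jK_j\eta_j^2\le64\varrho^2.$$

To describe $y_j$, write the integer $k_j:=\log_2(\varrho/\eta_j)$ in unary. Then list the vectors $z$ used so far, with a separator after each scale. This is a word of at most $2k_j+\sum_{l\le j}K_l$ letters from an alphabet of size $4N+2$. The empty word describes $0$. Giving a word of $n$ letters the length $\log2+n\log(8N+4)$ defines a code. Since $\eta_j$ decreases geometrically,

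$$\sum_j\eta_j^2\ell_j(y_j)\le C+CL\Big(\sum_{j:\,\eta_j<\varrho}\eta_j^2k_j+\sum_lK_l\eta_l^2\Big)\le C(1+L\varrho^2).\qquad\square$$

For the largest weights of a portfolio, it is cheaper to name the assets directly. Combining the two descriptions produces the two terms of $\Psi$.

**Lemma A.4.** *There are codes $(\mathcal Y_j,\ell_j)$, $0\le j\le L$, depending only on the $z_i$, with $\mathcal Y_0=\{0\}$ and $\ell_0=0$, that have the following property. For every $x$ with $\|x\|_1=1$, there are $y_j\in\mathcal Y_j$ and an index $j_*\in\{0,\dots,L\}$ such that $|x-y_j|_z\le\delta_j$ for all $j$, and*

$$\sum_j\delta_j^2\ell_j(y_j)+\sum_{j\le j_*}\|y_{j_*}-y_j\|_\lambda^2+\sum_{j\ge j_*}\|x-y_j\|_\lambda^2\le C\big(1+\Psi(x)^2\big).\tag{8}$$

*Proof.* Write $x=\bar x\mathbf 1+u'+u''$, where $u'$ consists of the $\min(L,m)$ entries of $x-\bar x\mathbf 1$ that are largest in absolute value. For $j\ge1$, we approximate the three parts separately.

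*The constant part.* Round $\bar x\in[-2/m,2/m]$ toward zero to a multiple $\bar x_j$ of $\eta_j/m$. This needs length at most $Cj$. By (5), the error $(\bar x-\bar x_j)\mathbf 1$ is at most $\eta_j$ in $\|\cdot\|_1$ and at most $\sqrt2\eta_j$ in $\|\cdot\|_\lambda$.

*The small weights.* Let $y_j''$ be the approximations of $u''$ from Lemma A.3. If $m\le L$, then $u''=0$. Otherwise, (5) gives

$$\|u''\|_\lambda\le\sqrt2L\lambda_Lv_L+\sum_{i>L}\lambda_iv_i.$$

Since $\sum_{i\le L}i^2\lambda_i^2v_i^2\ge L^3\lambda_L^2v_L^2/3$, in both cases

$$L\|u''\|_\lambda^2\le6\Psi(x)^2.\tag{9}$$

*The large weights.* Let $\tau_i:=\sum_{i\le l\le L}v_l$. Summation by parts and (5) give

$$\sum_i\lambda_i^2\tau_i^2=\sum_i\Big(\sum_{l\le i}\lambda_l^2\Big)(\tau_i^2-\tau_{i+1}^2)\le4\sum_{i\le L}i\lambda_i^2v_i\tau_i.$$

The Cauchy–Schwarz inequality then yields the Hardy inequality

$$\sum_i\lambda_i^2\tau_i^2\le16\Psi(x)^2.\tag{10}$$

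At scale $j$, let $k$ be the number of indices with $\tau_i>\eta_j$. Form $y_j'$ by keeping the $k$ largest entries of $u'$ in absolute value and rounding them toward zero to multiples $n_i\eta_j/k$, with $n_i\in\mathbb Z$. If $k=0$, put $y'_j=0$. Then $\|u'-y_j'\|_1\le\min(\tau_1,2\eta_j)$.

We describe $y_j'$ by $k$, the chosen coordinates and the integers $n_i$, with length

$$k+1+\log\binom mk+\sum_{i\le k}2\log\big(2(1+|n_i|)\big).$$

This defines a code, because $\sum_{n\in\mathbb Z}(2(1+|n|))^{-2}<1$. We have $\log\binom mk\le\sum_{i\le k}\lambda_i^2$ and $1+|n_i|\le(k/i)(1+iv_i/\eta_j)$. Thus the length is at most $1+C\sum_{i\le k}(\lambda_i^2+iv_i/\eta_j)$. Multiply by $\eta_j^2$ and sum over $j$. The index $i$ occurs only when $\eta_j<\tau_i$, so by (10) the result is at most

$$C+C\sum_{i\le L}\big(\lambda_i^2\tau_i^2+iv_i\tau_i\big)\le C\big(1+\Psi(x)^2\big).$$

*The sum.* Put $y_0:=0$ and $y_j:=\bar x_j\mathbf 1+y_j'+y_j''$. Then $|x-y_j|_z\le\delta_j$, and the estimates above bound the first sum in (8).

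Let $j_*$ be the largest $j\in\{1,\dots,L\}$ with $\eta_j\ge\tau_1$, or $0$ if there is none. The large weights do not enter $y_j$ for $j\le j_*$, so

$$\|y_{j_*}-y_j\|_\lambda\le C\delta_j+4\|u''\|_\lambda\qquad(j\le j_*).$$

With $y_0':=0$, we also have

$$\|x-y_j\|_\lambda\le C\delta_j+3\|u''\|_\lambda+\lambda_1\|u'-y_j'\|_1.$$

Since $\eta_j<\tau_1$ for $j>j_*$, we have $\sum_{j\ge j_*}\|u'-y_j'\|_1^2\le C\tau_1^2$. Now (9) and (10) bound the other two sums in (8). □

### A.3 A chaining inequality for convex functions

Let $\epsilon_1,\dots,\epsilon_N$ be independent uniform signs, and put $\sigma_i:=\epsilon_i$ and $\sigma_{N+i}:=-\epsilon_i$. We first treat a single scale.

**Lemma A.5.** *Let $E\subset\mathbb R^{2N}$ be a subspace, $\delta>0$, and $\kappa\ge\max(1,\dim E)$. With probability at least $1-e^{-\kappa}$, all $f\in E$ and all $u$ with $|u|_z\le2\delta$ satisfy*

$$\sum_i\sigma_if_i\le C\sqrt\kappa\,|f|,\qquad\sum_i\sigma_if_i\langle u,z_i\rangle\le C\big(\|u\|_\lambda+\delta\sqrt\kappa\big)|f|.$$

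*Proof.* Both left sides are linear in $f$. At the cost of a factor 2, it suffices to consider $f$ in a $1/2$-net of the unit sphere of $E$ with at most $5^\kappa$ points. By Hoeffding's inequality, the first bound fails with probability at most $e^{-\kappa}/2$.

For $f$ in the net and an integer $k\ge1$, let $F_{f,k}$ be the supremum of the second sum over $\|u\|_\lambda\le k\delta$ and $|u|_z\le2\delta$. Lemma A.2, with $\omega_i=f_iz_i-f_{N+i}z_{N+i}$, gives $\mathbb EF_{f,k}\le9k\delta$. Changing $\epsilon_i$ changes $F_{f,k}$ by at most $4\delta(|f_i|+|f_{N+i}|)$. By the bounded differences inequality,

$$\Pr\big(F_{f,k}>9k\delta+4\delta\sqrt{4\kappa+k}\big)\le e^{-4\kappa-k}.$$

These probabilities sum over $f$ and $k$ to at most $e^{-\kappa}/2$. To conclude, take $k=\max(1,\lceil\|u\|_\lambda/\delta\rceil)$. □

**Proposition A.1.** *Let $t\ge1$. With probability at least $1-e^{-t}$, every $x$ with $\|x\|_1=1$ and every convex $\phi\in C^1(\mathbb R)$ satisfy*

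$$\sum_{i=1}^{2N}\sigma_i\phi(\langle x,z_i\rangle)\le C\big(\Psi(x)+\sqrt t\big)\Big(\sum_{i=1}^{2N}\phi'(\langle x,z_i\rangle)^2\Big)^{1/2}.$$

*Proof.* Split $\phi$ into two convex functions with derivatives $\max(\phi',0)$ and $\min(\phi',0)$. The second becomes nondecreasing after reflection, which replaces $z_i$ by $-z_i$. It therefore suffices to treat nondecreasing $\phi$, with failure probability $e^{-t}/2$.

Write $\zeta_i:=\langle x,z_i\rangle$ and $G:=(\sum_i\phi'(\zeta_i)^2)^{1/2}$. Take $y_j$ and $j_*$ from Lemma A.4. We approach $\zeta_i$ from the left through the grid points

$$s_{ij}:=\delta_j\big(\lfloor\langle y_j,z_i\rangle/\delta_j\rfloor-2\big).$$

They satisfy $\delta_j\le\zeta_i-s_{ij}\le4\delta_j$. Hence $-2=s_{i0}\le s_{i1}\le\dots\le s_{iL}\le\zeta_i$.

*The event.* For $j\ge1$, the pairs $(s_{i,j-1},s_{ij})$ take at most $35\cdot4^j$ values. Indeed, $s_{ij}\in\delta_j\mathbb Z\cap[-5,1]$, and each value of $s_{ij}$ leaves at most five values for $s_{i,j-1}$.

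Let $E_j$ be the space of vectors in $\mathbb R^{2N}$ that, on each level set of $i\mapsto(s_{i,j-1},s_{ij})$, are affine functions of $\langle y_j,z_i\rangle$. This space is determined by $(y_{j-1},y_j)$, and its dimension is at most $70\cdot4^j$. Let $E_0$ be the space of constant vectors.

For each $j$ and each pair $(y_{j-1},y_j)$ that arises from some $x$, apply Lemma A.5 to $E_j$ with $\delta=\delta_j$ and

$$\kappa_j:=70\cdot4^j+\ell_{j-1}(y_{j-1})+\ell_j(y_j)+t,$$

omitting the lengths when $j=0$. By the definition of a code, the total failure probability is at most $e^{-t}/2$. We work on the complementary event. By (8),

$$\sum_j\delta_j^2\kappa_j\le C\big(t+\Psi(x)^2\big).\tag{11}$$

*The chain of tangent lines.* Let $\Lambda_{ij}$ be the tangent line of $\phi$ at $s_{ij}$. Put $f_{i0}:=\phi'(-2)$ and $f_{ij}:=\phi'(s_{ij})-\phi'(s_{i,j-1})$. These numbers are nonnegative, and $\sum_jf_{ij}\le\phi'(\zeta_i)$. Therefore the vectors $f_j:=(f_{ij})_i\in E_j$ satisfy

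$$\sum_j|f_j|^2\le G^2.\tag{12}$$

For $j\ge1$, the affine function $\Lambda_{ij}-\Lambda_{i,j-1}$ has slope $f_{ij}$ and vanishes somewhere in $[s_{i,j-1},s_{ij}]$. Its value $b_{ij}$ at $\langle y_j,z_i\rangle$ thus satisfies $0\le b_{ij}\le17\delta_jf_{ij}$. Moreover, $(b_{ij})_i\in E_j$. Telescoping gives

$$\phi(\zeta_i)=\Lambda_{i0}(0)+\sum_{j=1}^Lb_{ij}+\sum_{j=0}^Lf_{ij}\langle x-y_j,z_i\rangle+\big(\phi(\zeta_i)-\Lambda_{iL}(\zeta_i)\big).$$

Multiply by $\sigma_i$ and sum over $i$. The first term does not depend on $i$, so it cancels. The last term lies in $[0,4\delta_L\phi'(\zeta_i)]$, so it contributes at most $4\delta_L\sqrt{2N}\,G\le4G$. The $b_{ij}$ contribute at most $C\sum_j\delta_j\sqrt{\kappa_j}\,|f_j|$.

We rewrite the remaining term as

$$\sum_{j\le j_*}f_{ij}\langle y_{j_*}-y_j,z_i\rangle+\phi'(s_{ij_*})\langle x-y_{j_*},z_i\rangle+\sum_{j>j_*}f_{ij}\langle x-y_j,z_i\rangle.$$

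Here $|y_{j_*}-y_j|_z\le2\delta_j$ for $j\le j_*$. The vector $(\phi'(s_{ij_*}))_i$ belongs to $E_{j_*}$ and has norm at most $G$. By the second bound of Lemma A.5, the contribution of this term is at most a constant times

$$\sum_{j\le j_*}|f_j|\|y_{j_*}-y_j\|_\lambda+\sum_{j>j_*}|f_j|\|x-y_j\|_\lambda+\sum_j|f_j|\delta_j\sqrt{\kappa_j}+G\big(\|x-y_{j_*}\|_\lambda+\delta_{j_*}\sqrt{\kappa_{j_*}}\big).$$

The Cauchy–Schwarz inequality, together with (8), (11) and (12), bounds the total by $CG(\Psi(x)+\sqrt t)$. □

### A.4 The Proof

*Proof of Theorem 2.1.* By homogeneity, we may assume that $\|x\|_1=1$. Take two independent samples of size $N$ from $\mathbb P$, and let $a^x$ and $b^x$ be the sorted returns of $x$ on them. Let $h^x$ be the projection in Lemma A.1, which is continuous in $x$ and in the samples.

The two samples can be generated by drawing $z_1,\dots,z_{2N}$ from $\mathbb P$ and assigning $z_i$ to the first sample when $\sigma_i=1$ and to the second otherwise. Apply Proposition A.1 conditionally on the $z_i$, and then Lemma A.1. For a universal $C_1$, the random variable

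$$Z:=\sup_{\|x\|_1=1}\big(|h^x|^2-C_1\Psi(x)^2\big)$$

satisfies $\Pr(Z>C_1t)\le e^{-t}$ for all $t\ge1$. Hence $\mathbb Ee^{Z/(2C_1)}\le3$.

Let the second sample be the observed one, and let $\mathbb E'$ denote expectation over the first. By the inequalities of Jensen and Markov, $\mathbb E'Z\le2C_1\log(6/\beta)$ with probability at least $1-\beta/2$. Consider the mixture $\mathbb Q:=\mathbb E'\nu_{b^x+h^x}$. By Lemma A.1, $\mathbb Q\succeq\mathbb E'\nu_{a^x}=\mathbb P^x$. Mixing the couplings gives, on this event and for all $x$,

$$NW_2^2(\mathbb Q,\widehat{\mathbb P}^x_N)\le\mathbb E'|h^x|^2\le C_1\Psi(x)^2+2C_1\log(6/\beta).$$

This proves statement 1.

For statement 2, let the first sample be the observed one, and average over the second. The same mixture now dominates $\nu_{a^x}=\widehat{\mathbb P}^x_N$. With probability at least $1-\beta/2$, it satisfies the same bound on its distance to $\mathbb E'\nu_{b^x}=\mathbb P^x$. □

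*Proof of Corollaries 2.1.1 and 2.1.2.* With $\mathbb Q$ and $\mathbb Q'$ as in Theorem 2.1, we have $\rho(\mathbb P^x)\le\rho(\mathbb Q)$ and $\rho(\widehat{\mathbb P}^x_N)\le\rho(\mathbb Q')$. These inequalities and the Lipschitz property give Corollary 2.1.1.

Let $\widehat R(x)$ and $\widehat V(x)$ be the sample mean and variance. By [9, Lemma A.1 and the proof of Theorem 2.1], the infimum in (2) equals $\widehat R(x)-r(x)$, and the supremum equals $(\widehat V(x)^{1/2}+r(x))^2$. Corollary 2.1.1 gives $|\widehat R-R|\le r$ and $|\widehat V^{1/2}-V^{1/2}|\le r$.

Hence every feasible point $x$ of (2) is feasible for (1), and its objective value lies between $V(x)$ and $(V(x)^{1/2}+2r(x))^2$. Moreover, every $x\in\Delta_m$ with $R(x)\ge\mu+2r(x)$ is feasible for (2). □

## B Proof of Theorem 2.2

Fix $x\in\mathbb X$. We construct two markets that explain the same sample equally well, but give different risks to a rearrangement of $x$. Replacing $\xi$ by $-\xi$, we may work with

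$$T_a(\mathbb Q):=\big(\mathbb E_{\mathbb Q}[(\zeta-a)_+^2]\big)^{1/2}$$

in place of $S_a$.

### B.1 Reductions

Let $p:=\log(1/\beta)/(4N)\le1/4$. Let $\mathbb P$ give mass $p$ to the vector $\operatorname{sign}(x)$ and mass $1-p$ to the origin. The sample consists only of zeros with probability at least $e^{-2pN}>\beta$. On this sample, the guarantee in (a) or (b) must therefore hold both for $\mathbb P$ and for the point mass at the origin. Since $T_0(\mathbb P^x)=\sqrt p\,\|x\|_1$, we get

$$r(x)\ge\tfrac14\|x\|_1\sqrt{\log(1/\beta)/N}.\tag{13}$$

The same bound holds at every rearrangement of $x$.

If $m$ is below any fixed universal constant, then $\Psi(x)\le C\|x\|_1$, and (13) proves the theorem. We may thus assume that $m$, and hence $N\ge(\log m)^2$, is large.

Let $x_{(1)}\ge\dots\ge x_{(m)}$ be the sorted coordinates of $x$. Define $w_i:=x_{(i)}-x_{(m+1-i)}$ for $i\le m/2$, and $w_i:=0$ otherwise. For $k\le m/2$, all but at most $2(k-1)$ coordinates lie within $w_k$ of the median. Since also $v_m=0$, we have $v_i\le w_{\lceil i/2\rceil}$ for all $i$.

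Let $s=2^{j_2}$ be the power of two in $(m/32,m/16]$, and let $j_1:=\min(j_2,\lfloor\log_2L\rfloor)$. Put

$$\alpha_j:=2^j\lambda_{2^j}w_{2^j},\qquad A_j:=\alpha_j\quad(j<j_1),\qquad A_{j_1}:=\sum_{j=j_1}^{j_2}\alpha_j.$$

We claim that

$$\Psi(x)^2\le C\sum_{j=0}^{j_1}2^jA_j^2.\tag{14}$$

To see this, assign each $i\le m$ to $j=\min(j_2,\lfloor\log_2\lceil i/2\rceil\rfloor)$. Then $2^j\le i\le32\cdot2^j$ and $\lambda_iv_i\le2^{-j}\alpha_j$. If $i\le L$, then $j\le j_1$, which bounds the first term of $\Psi$. The second term is present only if $L<m$. In that case $L\le32\cdot2^{j_1}$, and $i>L$ implies $j\ge j_1-5$. The second term is thus at most $C2^{j_1/2}\sum_{j=j_1-5}^{j_2}\alpha_j$, and (14) follows.

We also need an estimate for independent copies $G_1,\dots,G_M$ of a sum of $d$ independent uniform signs, where $M\ge2$:

$$\mathbb E\max_kG_k\ge c\sqrt{d\min(d,\log M)}.\tag{15}$$

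By [16], $\Pr(G_1\ge c\sqrt{du})\ge ce^{-u}$ for $0<u\le d$. Taking $u=\min(d,\log M)$ proves (15) for the positive part of the maximum. Its negative part has mean at most $\frac12\mathbb E(G_1)_+\le\frac12\mathbb E(\max_kG_k)_+$, which gives (15).

### B.2 A market with unobserved states

The construction uses universal constants, chosen in the following order: a small $c_2\le1/4$, a large integer $j_0$, and a small $c_3$. We then take $m$ large enough; in particular, $j_0\le j_1$.

*Assets.* Arrange the assets in $\lfloor m/2\rfloor$ pairs with returns $h_k$ and $-h_k$, where $|h_k|\le1$. If $m$ is odd, the last asset has return zero. For $i\le s$, choose disjoint sets of pairs $\mathcal M_i$, each of size $\lfloor\sqrt{m/i}\rfloor\ge4$. This is possible because the sizes add up to at most $2\sqrt{ms}\le m/2$.

For any choice of $k_i\in\mathcal M_i$, there is a rearrangement $\tilde x$ of $x$ such that

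$$\Big|\langle\tilde x,\xi\rangle-\sum_{i\le s}w_ih_{k_i}\Big|\le w_s.\tag{16}$$

Indeed, place $x_{(i)}$ and $x_{(m+1-i)}$ on the pair $k_i$. Fill the other pairs with consecutive remaining weights in sorted order. The differences within those pairs add up to at most $w_s$.

*States.* There is a null state, in which all returns vanish. There are also disjoint sets of states $\Omega_j$, for $j\in\mathcal J:=\{0\}\cup\{j_0,\dots,j_1\}$. Their parameters are

$$d_j:=\lceil\lambda_{2^j}^2\rceil,\qquad q_j:=c_2^2\,2^{j-1},\qquad g_j:=c_2A_j/\lambda_{2^j}\qquad(j\ge j_0),$$

$$d_0:=\lfloor c_3\log m\rfloor\ge1,\qquad q_0:=q_{j_0},\qquad g_0:=4(w_1-2w_s)_+.$$

The set $\Omega_j$ has $n_j:=3d_j\lceil e^{3q_j}\rceil$ states. We choose $c_3$ so that $2^{n_0}\le|\mathcal M_1|$.

*Returns.* The functions $h_k$ with $k\in\mathcal M_1$ are indicators of subsets of $\Omega_0$, and every subset occurs.

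Let $I_j$ be the set of integers in $(2^{j-1},2^j]$ for $j_0\le j<j_1$, and let $I_{j_1}$ be the set of integers in $(2^{j_1-1},s]$. For $2^{l-1}<i\le2^l$, put $w_i':=w_{2^l}\le w_i$. Using independent uniform signs $\epsilon_{k\omega}$, define

$$h_k(\omega):=\frac{w_i'}{2w_i}(\epsilon_{k\omega}-\theta_j)\quad\text{for }i\in I_j,\ k\in\mathcal M_i,\ \omega\in\Omega_j,\qquad\text{where}\quad\theta_j:=\frac{2g_j}{\sum_{i\in I_j}w_i'}.$$

Here $0/0:=0$, and all other values of the $h_k$ are zero. Since $A_j/\lambda_{2^j}\le2\sum_{i\in I_j}w_i'$, we have $0\le\theta_j\le4c_2\le1$. So the returns lie in $[-1,1]$.

*Probabilities.* For each $j$, choose a uniform subset $D_j\subset\Omega_j$ of size $2d_j$, independently of everything else. The states in $D_j$ have probability zero, and every other state of $\Omega_j$ has probability $q_j/N$. The null state receives the remaining mass. This is possible for large $N$, because $d_j\le\sqrt N+2$ and $q_j\le L/32$.

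Let $\mathbb P$ be the resulting distribution of returns, and draw a sample of $N$ states. Let $U_j\subset\Omega_j$ be the set of states that are not observed.

The mass of the null state does not depend on the sets $D_j$. Given the sample, they are therefore independent uniform subsets of the $U_j$, of sizes $2d_j$. Draw conditionally independent copies $D_j'$, and let $\mathbb P'$ be the corresponding distribution of returns. The sample has the same joint law with $(D_j')$ as with $(D_j)$. Hence it is an independent sample from $\mathbb P'$ when we condition on $(D_j')$ and the signs.

### B.3 The Proof

*Proof of Theorem 2.2.* Put $\Gamma^2:=\sum_{j\in\mathcal J}d_jq_jg_j^2$. The terms with $j<j_0$ in (14) add up to at most $C\lambda_1^2w_1^2$. We also have $w_1\le g_0/4+2w_s$ and $\lambda_1w_s\le Csw_s\le C\|x\|_1$. Consequently,

$$\Psi(x)\le C\big(\Gamma+\|x\|_1\big).\tag{17}$$

By (13) and (17), it suffices to prove that $r(x_\pi)\ge\Gamma/(16\sqrt N)$ for at least half of the permutations. We may assume that $\Gamma>0$.

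**Step 1. States on which the markets disagree.** The set $\Omega_j\setminus D_j$ has at least $d_je^{3q_j}$ states, and the sample misses each with probability at least $e^{-2q_j}$. These events are negatively correlated. By Chebyshev's inequality, $|U_j|\ge d_je^{q_j}/2$ except with probability $4e^{-q_j}$.

When this holds, $|D_j\cap D_j'|$ has conditional mean $4d_j^2/|U_j|\le8d_je^{-q_j}$. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1-12\sum_{j\in\mathcal J}e^{-q_j}$ on which every $D_j'\setminus D_j$ has at least $d_j$ states.

On $\mathcal E$, let $F_j$ consist of the first $d_j$ of these states. Each has probability $q_j/N$ in the first market, has probability zero in the second, and is absent from the sample. The sampled states and all these sets are independent of the signs. In Steps 2 to 4 we condition on them, within $\mathcal E$.

**Step 2. The portfolio.** Choose $k_1$ so that $h_{k_1}$ is the indicator of $F_0$. For $i\in I_j$, let $k_i$ be the first maximizer of $\sum_{\omega\in F_j}\epsilon_{k\omega}$ over $k\in\mathcal M_i$. For the other $i\le s$, any choice gives $h_{k_i}=0$. Take $\tilde x$ from (16), and put $\zeta:=\langle\tilde x,\xi\rangle$ and $a:=w_s$.

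Then $(\zeta-a)_+\ge g_0/4$ on $F_0$, while $\zeta\le a$ on $\Omega_0\setminus F_0$ and in the null state. For $j\ge j_0$, let $X_j(\omega):=\sum_{i\in I_j}w_i'\epsilon_{k_i\omega}$. By (16),

$$\tfrac12X_j-g_j-2w_s\le\zeta-a\le\tfrac12X_j-g_j\qquad\text{on }\Omega_j.\tag{18}$$

If $g_j=0$, then $X_j=0$ and $\zeta\le a$ on $\Omega_j$, so we may ignore that index. Let $\varsigma_j^2:=\sum_{i\in I_j}(w_i')^2$. Summing over the dyadic blocks $(2^{l-1},2^l]$ of $I_j$, and using that $i\lambda_i^2$ is increasing, we get

$$\varsigma_j\le\sum_l\frac{\alpha_l}{2^{l/2}\lambda_{2^l}}\le\frac{A_j}{2^{j/2}\lambda_{2^j}}=\frac{g_j}{\sqrt{2q_j}}.\tag{19}$$

**Step 3. The risk is large in the first market.** Let $Y_j$ be the average of $X_j$ over $F_j$. For $i\in I_j\cap(2^{l-1},2^l]$, we have $\min(d_j,\log|\mathcal M_i|)\ge c\lambda_{2^l}^2$. Also, $d_j\le2\lambda_{2^j}^2$. Thus (15) gives $\mathbb EY_j\ge cA_j/\lambda_{2^j}$, where $c$ does not depend on $c_2$. We fix $c_2$ so that $\mathbb EY_j\ge4g_j$.

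The variable $Y_j$ is a sum of independent terms bounded in absolute value by $w_i'$, so its variance is at most $\varsigma_j^2$. By (19), $Y_j\ge3g_j$ except with probability $1/(2q_j)$.

For large $j_0$, we have $g_j\ge c_22^{j_0}w_s\ge8w_s$. When $Y_j\ge3g_j$, (18) then shows that the average of $\zeta-a$ over $F_j$ is at least $g_j/4$. By Jensen's inequality, except with probability $\sum_{j\ge j_0}1/(2q_j)\le1/q_{j_0}$,

$$T_a(\mathbb P^{\tilde x})^2\ge\sum_{j\in\mathcal J}\frac{d_jq_j}N\cdot\frac{g_j^2}{16}=\frac{\Gamma^2}{16N}.\tag{20}$$

**Step 4. The risk is small in the second market and in the sample.** Let $j\ge j_0$ and $\omega\in\Omega_j\setminus F_j$. The signs at $\omega$ are independent of the $k_i$. By (18), Hoeffding's inequality and (19),

$$\mathbb E(\zeta(\omega)-a)_+^2\le\frac14\int_0^\infty2u\,e^{-(2g_j+u)^2/(2\varsigma_j^2)}\,du\le\frac{\varsigma_j^2}2e^{-2g_j^2/\varsigma_j^2}\le\frac{g_j^2}{4q_{j_0}}e^{-4q_j}.$$

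In the second market, $\Omega_j$ has mass at most $n_jq_j/N\le6d_jq_je^{3q_j}/N$. The same bound holds for its expected empirical mass. Neither measure charges $F_j$. Removing the conditioning, we obtain

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(T_a\big((\mathbb P')^{\tilde x}\big)^2+T_a\big(\widehat{\mathbb P}^{\tilde x}_N\big)^2\Big)\Big]\le\frac{3\Gamma^2}{q_{j_0}N}.$$

By Markov's inequality, the expression in brackets exceeds $\Gamma^2/(64N)$ with probability at most $192/q_{j_0}$.

Choose $j_0$ so large that all the exceptional probabilities add up to at most $1/4$. Together with (20), this shows that, with probability at least $3/4$,

$$T_a(\mathbb P^{\tilde x})\ge\max\Big\{T_a\big((\mathbb P')^{\tilde x}\big),\ T_a\big(\widehat{\mathbb P}^{\tilde x}_N\big)\Big\}+\frac\Gamma{8\sqrt N}.\tag{21}$$

**Step 5. Conclusion.** Put $\tilde x:=x$ outside $\mathcal E$. Relabel the assets, in both markets and in $\tilde x$, by an independent uniform permutation. Then $\tilde x$ is a uniform rearrangement of $x$, and (21) is unaffected.

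The assumed guarantee holds for both $\mathbb P$ and $\mathbb P'$ with probability at least $1-2\beta\ge3/4$. It therefore holds together with (21) with probability at least $1/2$. On this event, condition (a) gives $r(\tilde x)\ge\Gamma/(8\sqrt N)$. Under condition (b), the same estimate lies within $r(\tilde x)$ of the risks in both markets, so $r(\tilde x)\ge\Gamma/(16\sqrt N)$. □

*Proof of Corollary 2.2.1.* For part 1, let $x$ put equal weights on $L$ assets. Since $L\le\sqrt m$ and $L\le m/2$, (4) gives $\Psi(x)\ge c\sqrt{L\log m}$. Averaging over all permutations, convexity and Theorem 2.2 yield

$$\frac1m\sum_ir(e_i)\ge\mathbb E_\pi[r(x_\pi)]\ge c\sqrt{L\log m/N}.$$

On the other hand, $\Psi(e_i)=\lambda_1$.

For part 2, apply Theorem 2.2 and (4) to equal weights on $k=\lfloor m/2\rfloor\ge L$ assets. This gives $\varepsilon/\sqrt k\ge c\sqrt{L/N}$.

For part 3, let $B:=\sum_i\lambda_iv_i$. Since $i\lambda_iv_i\le B$ for every $i$, we have $\Psi(x)\le2\sqrt L\,B$. The Cauchy–Schwarz inequality and $\sum_ii^{-2}<4$ give $B\le2\Psi(x)$. Finally, (5) gives $\big|\|x\|_\lambda-B\big|\le|\bar x|\,\|\mathbf 1\|_\lambda\le3\|x\|_1$. Together with $\|x\|_1\le\|x\|_\lambda$, these inequalities prove both bounds. □
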